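\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{^\top}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
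\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\kb}{\mathbf{k}_{\mathrm{b}}}
\newcommand{\kd}{\mathbf{k}_{\mathrm{d}}}
\newcommand{\fb}{\mathbf{f}_{\mathrm{b}}}

\title{\textbf{Compatibility of Multiple Control Barrier Functions for\\ Polynomial Constraints on Outputs and Their Derivatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) for box constraints on an output with a vector relative degree are known to be compatible and to yield a locally Lipschitz, closed-form safety filter. This paper obtains these three properties for any finite family of polynomial constraints on the output and its derivatives, and for polyhedral input bounds implied by such constraints. No convexity or constraint qualification is required, and the vector relative degree is relaxed to a triangular invertibility condition. With suitable gains, a constraint of degree $d$ on outputs of order at most $r$ is encoded by $d(r-1)+1$ explicit barrier functions. Their CBF constraints are compatible with each other and with the input bounds throughout the safe set. If the filter is given auxiliary states, the safe set can be made to cover any compact set of states from which the output can be brought to rest with the constraints holding strictly. A planar drone with obstacles and actuator limits illustrates the construction.
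\end{abstract}

\section{Introduction}
Robots and aircraft must avoid obstacles, respect operating envelopes, and work with limited actuation, all at once. Control barrier functions (CBFs) \cite{Ames17,Nguyen16} convert each state constraint into an affine inequality on the input, and a safety filter selects an input satisfying these inequalities, usually through a quadratic program (QP). With several constraints, two facts must be established before such a filter can be trusted. The inequalities must be \emph{compatible}, meaning that they have a common solution, and the selected input must depend regularly on the state.

Cohen, Lavretsky, and Ames \cite{Cohen25} established both facts for box constraints on an output with a vector relative degree, and solved the QP in closed form. Their argument uses the fact that the $2m$ inequalities come in $m$ parallel pairs with independent directions. They left more general constraints and input bounds as open directions.

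Related constructions also rely on special structure, such as single-input systems \cite{Xu18}, chains of integrators with affine position constraints \cite{Fisher24}, or linear systems with input and output limits \cite{Menner26,Yoon26}. The work \cite{Mousavi26} characterizes feasibility when the constraint directions form independent parallel families, and gives a closed-form filter when the input bounds are aligned with them. Explicit piecewise solutions of feasible QPs are given in \cite{Mestres25}. Backup CBFs \cite{Gurriet18,Chen21,Gacsi26} treat general constraints and input bounds, and closed-form variants exist \cite{vanWijk25}. However, they involve one inequality for each time along a predicted trajectory. Regularity of the resulting filters and their reduction to finitely many inequalities are studied in \cite{Cohen26} under well-posedness conditions on the safe set.

This paper considers square systems satisfying a triangular invertibility condition, which is weaker than a vector relative degree. The state constraints and polyhedral input bounds are assumed to follow from finitely many polynomial inequalities in the output and its derivatives. These inequalities may be nonconvex, degenerate, and arbitrarily numerous. We show that i) an explicit finite family of CBF constraints is compatible with the input bounds on its safe set, ii) a QP with at most $2m$ constraints enforces them all and has a locally Lipschitz solution, and iii) for a suitable weight this solution is a componentwise saturation. In the setting of \cite{Cohen25}, we recover the safe set of that paper and, on it, the same filter. We then show that iv) with suitable gains and $N+1$ barriers per constraint, the safe set matches the infinite-horizon backup set up to a margin of order $1/N$, and v) with auxiliary filter states, it can cover any compact set of states from which some input brings the output to rest while satisfying the inequalities strictly.

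The main observation is that, along a linear braking maneuver, the exponential CBF recursion of a polynomial constraint reaches a conserved quantity after finitely many steps. Hence no time sampling or safety margin is needed. Several ingredients come from elsewhere. Certifying feasibility by one fallback controller is the idea of \cite{Gurriet18,Chen21}. Convex hull bounds for linear dynamics with real poles appear in \cite{Arslan23}, and the properties of Bernstein coefficients that we use are classical \cite{Rivlin70,Farouki12}. The invertibility condition comes from Singh's algorithm and quasi-static feedback \cite{Singh81,Delaleau98}. Shrinking a feasible set to gain Lipschitz continuity is done in \cite{Agrawal25}, and auxiliary states are used to enlarge invariant sets of discrete-time linear systems in \cite{Gilbert11,Anevlavis19}.

Sec.~\ref{sec:prelim} gives the background and assumptions. Sec.~\ref{sec:main} constructs the barriers and the filter, Sec.~\ref{sec:size} studies the size of the safe set, Sec.~\ref{sec:examples} contains examples, and Sec.~\ref{sec:conclusions} discusses limitations.

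\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Smooth means $C^\infty$, $L_{\vf}h$ is a Lie derivative, and $\partial_t$ is differentiation in time. We write $[a]_+\coloneqq\max\{a,0\}$ and $\|\bx\|_{\bG}^2\coloneqq\bx\T\bG\bx$. Vector inequalities are componentwise. The map $\sat(\bv;\underline{\bv},\overline{\bv})$ clips each $v_i$ to $[\underline v_i,\overline v_i]$, where the endpoints may be infinite.

\subsection{Safety-Critical Control}
We study the system:
\begin{equation}\label{eq:sys}
\dot\bx=\vf(\bx)+\bg(\bx)\bu,\qquad \by=\by(\bx)\in\R^m,
\end{equation}
with smooth data on an open set $\mc D\subset\R^n$ and input $\bu\in\R^m$. The state must remain in a set $\mc C\subset\mc D$ and the input in a polyhedron $\mc U=\{\bu:\bA\bu\le\overline{\bu}\}$, which may be $\R^m$. A nominal controller $\kd(\bx)$ and a symmetric positive definite weight $\bG(\bx)$ are given, both locally Lipschitz.

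A set is \emph{forward invariant} if closed-loop solutions starting in it remain in it on their maximal interval of existence. For a compact set inside the controller's domain, this interval is $[0,\infty)$. The \emph{CBF constraint} of a smooth function $\psi$ with gain $\alpha>0$ is:
\begin{equation}\label{eq:cbf}
L_{\vf}\psi(\bx)+L_{\bg}\psi(\bx)\bu\ge-\alpha\psi(\bx).
\end{equation}
Constraints on $\bu$ are \emph{compatible} at $\bx$ if some input satisfies all of them. For a function $h$ of relative degree $r$, the exponential CBF (ECBF) construction \cite{Nguyen16} picks gains $\mu_k>0$ and forms, up to positive factors:
\begin{equation}\label{eq:ecbf}
\psi_0=h,\quad \psi_k=\psi_{k-1}+\mu_k^{-1}L_{\vf}\psi_{k-1},\quad 1\le k<r.
\end{equation}
It imposes \eqref{eq:cbf} on $\psi_{r-1}$, and its safe set is $\{\psi_0,\dots,\psi_{r-1}\ge0\}$.

The output has \emph{vector relative degree} $(r_1,\dots,r_m)$ if $L_{\bg}L_{\vf}^ky_i\equiv\mathbf 0$ for $k<r_i-1$ and the decoupling matrix $\bB$, with rows $L_{\bg}L_{\vf}^{r_i-1}y_i$, is invertible. The result that we extend is the following.

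\begin{theorem}[\cite{Cohen25}]\label{thm:box}
Let $\by$ have a vector relative degree on $\mc D$ and let $\mc U=\R^m$. Consider the ECBFs for $y_i-\underline y_i$ and $\overline y_i-y_i$, where $\underline y_i<\overline y_i$ and each pair shares its gains. Their $2m$ constraints are compatible. The minimizer of $\|\bu-\kd\|_{\bG}$ subject to them is locally Lipschitz, renders the intersection of their safe sets forward invariant, and has a closed form when $\bG=\bB\T\bB$.
\end{theorem}

\subsection{Outputs and Invertibility}
A \emph{smooth solution} is a solution of \eqref{eq:sys} in $\mc D$ generated by a smooth input, not necessarily in $\mc U$. Fix $\kappa\in\mathbb N$. Along a smooth solution, let $\bY$ collect the derivatives $y_i^{(k)}$ for $1\le i\le m$ and $0\le k\le\kappa$, and let $\bY_{<i}$ be the part belonging to $y_1,\dots,y_{i-1}$. Given polynomials $p_1,\dots,p_L$ of degree at most $d\ge1$, define:
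\begin{equation}
\mc P\coloneqq\{\bY:\ p_\ell(\bY)\ge0,\ \ell=1,\dots,L\}.
\end{equation}

\begin{assumption}\label{as:inv}
There are integers $1\le r_i\le\kappa$ and smooth functions $\varphi_{ik},a_i,\bb_i$, with $\varphi_{i0}=y_i(\bx)$, such that every smooth solution satisfies:
\begin{equation}\label{eq:tri}
\begin{aligned}
y_i^{(k)}&=\varphi_{ik}(\bx,\bY_{<i}),\qquad 0\le k<r_i,\\
y_i^{(r_i)}&=a_i(\bx,\bY_{<i})+\bb_i(\bx,\bY_{<i})\T\bu .
\end{aligned}
\end{equation}
The matrix $\bB(\bx,\bY)$ with rows $\bb_i\T$ is invertible on $\mc D\times\mc P$.
\end{assumption}

We put $r\coloneqq\max_ir_i$. A vector relative degree is the case in which nothing in \eqref{eq:tri} depends on $\bY_{<i}$. Sec.~\ref{sec:drone} gives a system that satisfies Assumption~\ref{as:inv} and has no vector relative degree.

\subsection{Polynomial Constraints}
\begin{assumption}\label{as:poly}
Along every smooth solution, $\bY(t)\in\mc P$ implies $\bx(t)\in\mc C$ and $\bu(t)\in\mc U$.
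\end{assumption}

We call $\mc P$ \emph{exact} if the converse implication also holds. If $\mc U=\R^m$ and $\mc C$ is defined by polynomial inequalities in $\by$, then these inequalities give an exact $\mc P$. For a controllable linear system with independent input directions, the Brunovsk\'y output has a vector relative degree, and $\bx$ and $\bu$ are linear functions of $\bY$. For such systems, every polyhedron $\mc U$ and every finite family of polynomial state constraints admit an exact $\mc P$.

\section{Compatibility for Polynomial Constraints}\label{sec:main}
In this section we construct a braking controller, use it to generate compatible CBF constraints, and then derive the filter.

Choose \emph{braking gains} $\lambda_{ij}>0$ for $1\le j<r_i$, and set:
\begin{equation}\label{eq:chi}
\chi_i(z)\coloneqq z\prod_{j=1}^{r_i-1}(z+\lambda_{ij}).
\end{equation}
For $i=1,\dots,m$ in turn, define smooth functions on $\mc D$ by:
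\begin{equation}\label{eq:xi}
\xi_{ik}(\bx)\coloneqq\varphi_{ik}(\bx,\bxi_{<i}(\bx)),\qquad 0\le k<r_i,
\end{equation}
and extend the sequence $(\xi_{ik})_{k}$ to all $k\ge r_i$ by the linear recurrence with characteristic polynomial $\chi_i$. Here $\bxi\coloneqq(\xi_{ik})_{k\le\kappa}$ is arranged like $\bY$. Let $\mc E\subset\mc D$ be the open set on which $\bB(\bx)\coloneqq\bB(\bx,\bxi(\bx))$ is invertible. On $\mc E$, define the \emph{braking controller}:
\begin{equation}\label{eq:kb}
\kb(\bx)\coloneqq\bB(\bx)^{-1}\big(\xi_{ir_i}(\bx)-a_i(\bx,\bxi_{<i}(\bx))\big)_{i=1}^m,
\end{equation}
and put $\fb\coloneqq\vf+\bg\kb$. For $\bx\in\mc D$, let $\hat\by(t;\bx)$ solve:
\begin{equation}\label{eq:yhat}
\chi_i(\partial_t)\hat y_i=0,\qquad \hat y_i^{(k)}(0;\bx)=\xi_{ik}(\bx),
\end{equation}
and let $\hat\bY(t;\bx)$ collect its derivatives up to order $\kappa$.

\begin{lemma}\label{lem:brake}
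Let Assumption~\ref{as:inv} hold.

(a) The solution of $\dot\bx=\fb(\bx)$ from $\bx_0\in\mc E$ has output $\hat\by(t;\bx_0)$ as long as it exists.

(b) Let $\tilde\by$ satisfy $\chi_i(\partial_t)\tilde y_i=0$ for all $i$. If some smooth solution from $\bx_0$ has $\bY(0)=\tilde\bY(0)$, then $\hat\by(\cdot\,;\bx_0)=\tilde\by$.
\end{lemma}
\begin{proof}
(a) We show by induction on $i$ that $y_i^{(k)}(t)=\xi_{ik}(\bx(t))$ for all $k$. If this holds for the earlier outputs, then \eqref{eq:tri} and \eqref{eq:xi} give it for $k<r_i$, and \eqref{eq:kb} gives it for $k=r_i$. The recurrence then yields $\chi_i(\partial_t)y_i=0$. Thus the derivatives of $y_i$ obey the same recurrence as the $\xi_{ik}$, and the identity holds for all $k$. In particular, $y_i$ solves \eqref{eq:yhat}.

(b) Suppose $\hat y_l=\tilde y_l$ for $l<i$. Then $\bxi_{<i}(\bx_0)=\bY_{<i}(0)$, so \eqref{eq:tri} gives $\xi_{ik}(\bx_0)=y_i^{(k)}(0)=\tilde y_i^{(k)}(0)$ for $k<r_i$. Uniqueness in \eqref{eq:yhat} gives $\hat y_i=\tilde y_i$.
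\end{proof}

The value of the $\ell$th constraint during braking is:
\begin{equation}
H_\ell(t;\bx)\coloneqq p_\ell(\hat\bY(t;\bx)).
\end{equation}

\begin{definition}
A list $(\mu_1,\dots,\mu_N)$ of positive numbers is \emph{terminating} for $p_\ell$ if $\partial_t\prod_{k=1}^N(\partial_t+\mu_k)H_\ell(\cdot\,;\bx)=0$ for every $\bx\in\mc D$. The braking gains are \emph{commensurate} if there is $\lambda>0$ such that, for each $i$, the numbers $\lambda_{ij}/\lambda$ are distinct integers. We denote the largest of these integers by $\Delta$, with $\Delta=0$ if $r=1$.
\end{definition}

\begin{lemma}\label{lem:term}
Let Assumption~\ref{as:inv} hold. For any braking gains, every $p_\ell$ has a terminating list. For commensurate gains and any $N\ge d\Delta$, one such list is:
\begin{equation}\label{eq:list}
(N\lambda,\ (N-1)\lambda,\ \dots,\ \lambda).
\end{equation}
In particular, $\lambda_{ij}=j\lambda$ allows $N=d(r-1)$.
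\end{lemma}
\begin{proof}
Zero is a simple root of $\chi_i$. Hence each entry of $\hat\bY$ is a constant plus a combination of functions $t^ae^{-\lambda_{ij}t}$ with $a<r$. It follows that $H_\ell$ is a constant plus a combination of functions $t^ae^{-\mu t}$, where $a<dr$ and $\mu$ is a sum of between one and $d$ braking gains. Listing each such $\mu$ a total of $dr$ times gives a terminating list.

For commensurate gains, all roots of $\chi_i$ are simple. Each entry of $\hat\bY$ is then a polynomial of degree at most $\Delta$ in $e^{-\lambda t}$, so $H_\ell$ is a combination of $e^{-j\lambda t}$ with $0\le j\le d\Delta$.
\end{proof}

Fix a terminating list $(\mu_{\ell1},\dots,\mu_{\ell N_\ell})$ for each $\ell$. For $0\le k\le N_\ell$, define the barrier functions:
\begin{equation}\label{eq:psi}
\psi_{\ell k}(\bx)\coloneqq\Big[\prod_{j=1}^k\big(1+\mu_{\ell j}^{-1}\partial_t\big)H_\ell\Big](0;\bx),
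\end{equation}
and the safe set:
\begin{equation}\label{eq:S}
\mc S\coloneqq\{\bx\in\mc D:\ \psi_{\ell k}(\bx)\ge0\ \text{for all }\ell,k\}.
\end{equation}
Each $\psi_{\ell k}$ is an explicit polynomial of degree at most $d$ in the functions \eqref{eq:xi}, and $\psi_{\ell0}=p_\ell(\bxi)$. Lemma~\ref{lem:brake}(a) gives $\partial_t^jH_\ell(0;\bx)=L_{\fb}^j\psi_{\ell0}(\bx)$ on $\mc E$. Therefore, on $\mc E$:
\begin{equation}\label{eq:chain}
\begin{aligned}
L_{\fb}\psi_{\ell k}&=\mu_{\ell,k+1}(\psi_{\ell,k+1}-\psi_{\ell k}),\quad k<N_\ell,\\
L_{\fb}\psi_{\ell N_\ell}&=0.
\end{aligned}
\end{equation}
This is the recursion \eqref{eq:ecbf}, taken along $\fb$ and continued beyond the relative degree until it reaches a conserved quantity. We impose \eqref{eq:cbf} on every $\psi_{\ell k}$, with gains:
\begin{equation}\label{eq:alpha}
\alpha_{\ell k}\ge\mu_{\ell,k+1}\ \ (k<N_\ell),\qquad \alpha_{\ell N_\ell}>0.
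\end{equation}

Let $\bT(\bx)$ be any smooth invertible matrix on $\mc E$, for instance $\bB(\bx)$ or $\bI$, and put $\bv\coloneqq\bT(\bx)(\bu-\kb(\bx))$. The CBF constraints and input bounds then form a finite family:
\begin{equation}\label{eq:rows}
c_\nu(\bx)+\bs_\nu(\bx)\T\bv\ge0,\qquad \nu\in\mc I.
\end{equation}
Row $j$ of $\bA\bu\le\overline\bu$ has $c_\nu=\overline u_j-\bA_j\kb$ and $\bs_\nu\T=-\bA_j\bT^{-1}$. The constraint of $\psi_{\ell k}$ has $\bs_\nu\T=L_{\bg}\psi_{\ell k}\bT^{-1}$ and, by \eqref{eq:chain}:
\begin{equation}\label{eq:c}
c_\nu=(\alpha_{\ell k}-\mu_{\ell,k+1})\psi_{\ell k}+\mu_{\ell,k+1}\psi_{\ell,k+1},
\end{equation}
where the terms containing $\mu_{\ell,k+1}$ are omitted if $k=N_\ell$.

\begin{lemma}\label{lem:compat}
Let Assumptions~\ref{as:inv} and~\ref{as:poly} and condition \eqref{eq:alpha} hold. Then $\mc S\subset\mc C\cap\mc E$, and $c_\nu\ge0$ on $\mc S$ for all $\nu\in\mc I$. Consequently, all CBF constraints and input bounds are compatible at every $\bx\in\mc S$.
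\end{lemma}
\begin{proof}
Let $\bx\in\mc S$. Since $\psi_{\ell0}=p_\ell(\bxi)$, we have $\bxi(\bx)\in\mc P$, so $\bx\in\mc E$ by Assumption~\ref{as:inv}. The braking solution from $\bx$ has $\bY(0)=\bxi(\bx)$ by Lemma~\ref{lem:brake}(a). Assumption~\ref{as:poly} therefore gives $\bx\in\mc C$ and $\kb(\bx)\in\mc U$, so $c_\nu(\bx)\ge0$ for the input bounds. For the barriers, \eqref{eq:c} is a nonnegative combination of nonnegative numbers. Hence $\bv=\mathbf0$ satisfies \eqref{eq:rows}.
\end{proof}

The constraints \eqref{eq:rows} need not have independent directions or be strictly feasible, so the regularity argument of \cite{Cohen25} does not apply. We instead inscribe a box in their feasible set. Let $m_\nu$ be the number of components $s_{\nu i}$ of $\bs_\nu$ that are not identically zero on $\mc E$. Let $\mc I_i^\pm$ contain those $\nu$ for which $\pm s_{\nu i}$ is negative somewhere on $\mc E$. Fix $\eta>0$ and define:
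\begin{equation}\label{eq:rho}
\rho_i^\pm(\bx)\coloneqq\min_{\nu\in\mc I_i^\pm}
\frac{[c_\nu(\bx)]_+/m_\nu+[\pm s_{\nu i}(\bx)]_+}{\max\{\eta,\mp s_{\nu i}(\bx)\}},
\end{equation}
with $\min\emptyset=\infty$. The second term in the numerator keeps a tight constraint from forbidding directions that help it. The safety filter is:
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\bu\in\R^m}\quad&\tfrac12\|\bu-\kd(\bx)\|^2_{\bG(\bx)}\\
\mathrm{s.t.}\quad&-\brho^-(\bx)\le\bT(\bx)(\bu-\kb(\bx))\le\brho^+(\bx).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:lip}
Under the conditions of Lemma~\ref{lem:compat}, \eqref{eq:qp} has a unique solution $\bu^*(\bx)$ at each $\bx\in\mc E$, and $\bu^*$ is locally Lipschitz on $\mc E$. Every feasible point of \eqref{eq:qp} satisfies:
\begin{equation}\label{eq:inner}
\bs_\nu(\bx)\T\bv\ge-[c_\nu(\bx)]_+,\qquad \nu\in\mc I.
\end{equation}
\end{lemma}
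\begin{proof}
Since $\rho_i^\pm\ge0$, the point $\bv=\mathbf 0$ is feasible. Strong convexity gives a unique minimizer.

Let $\bv$ be feasible and suppose $s_{\nu i}v_i<0$. If $v_i>0$, then $s_{\nu i}<0$, so $\nu\in\mc I_i^+$ and \eqref{eq:rho} gives $|s_{\nu i}|v_i\le[c_\nu]_+/m_\nu$. The case $v_i<0$ is symmetric. At most $m_\nu$ terms of $\bs_\nu\T\bv$ are negative, which proves \eqref{eq:inner}.

For regularity, put $\bQ\coloneqq\bT^{-\top}\bG\bT^{-1}$ and $\bv_{\rm d}\coloneqq\bT(\kd-\kb)$, so the cost is $\frac12\|\bv-\bv_{\rm d}\|_{\bQ}^2$. On a closed ball in $\mc E$, the eigenvalues of $\bQ$ lie in some interval $[q_0,q_1]$ with $q_0>0$. Saturation is the Euclidean projection onto a box. The optimality condition therefore states that the minimizer $\bv^*(\bx)$ is a fixed point of:
\begin{equation*}
\Phi(\bx,\bv)\coloneqq\sat\big(\bv-q_1^{-1}\bQ(\bv-\bv_{\rm d});-\brho^-,\brho^+\big).
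\end{equation*}
This map is a contraction in $\bv$ with factor $1-q_0/q_1$. The minimizer is bounded on the ball because $\|\bv^*-\bv_{\rm d}\|_{\bQ}\le\|\bv_{\rm d}\|_{\bQ}$. The denominators in \eqref{eq:rho} are at least $\eta$, so each $\rho_i^\pm$ is either locally Lipschitz or identically infinite. Hence $\Phi$ is Lipschitz in $\bx$ on the ball, with some constant $K$, uniformly over the values of $\bv^*$. Subtracting the fixed point equations at $\bx$ and $\bx'$ gives:
\begin{equation*}
\|\bv^*(\bx)-\bv^*(\bx')\|\le(q_1/q_0)K\|\bx-\bx'\|.
\end{equation*}
Thus $\bu^*=\kb+\bT^{-1}\bv^*$ is locally Lipschitz.
\end{proof}

We can now prove safety. The boundary of $\mc S$ may be degenerate, so we argue directly and do not use Nagumo's theorem.

\begin{theorem}\label{thm:safety}
Under the conditions of Lemma~\ref{lem:compat}, the locally Lipschitz controller $\bu^*$ satisfies all of \eqref{eq:rows} on $\mc S$ and renders $\mc S$ forward invariant. Every closed-loop solution from $\mc S$ satisfies:
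\begin{equation}
\bx(t)\in\mc C,\qquad \bu^*(\bx(t))\in\mc U,
\end{equation}
on its maximal interval of existence in $\mc E$, which is $[0,\infty)$ if $\mc S$ is compact.
\end{theorem}
\begin{proof}
On $\mc S$ we have $[c_\nu]_+=c_\nu$, so \eqref{eq:inner} is \eqref{eq:rows}. Consider a closed-loop solution with $\bx(0)\in\mc S$, and define the largest violation:
\begin{equation*}
V(t)\coloneqq\max_{\ell,k}\,[-\psi_{\ell k}(\bx(t))]_+ .
\end{equation*}
The coefficients in \eqref{eq:c} are nonnegative and sum to $\alpha_{\ell k}$, so $c_\nu\ge-\alpha_{\ell k}V$. Since \eqref{eq:inner} holds on all of $\mc E$:
\begin{equation*}
\dot\psi_{\ell k}+\alpha_{\ell k}\psi_{\ell k}=c_\nu+\bs_\nu\T\bv^*\ge\min\{c_\nu,0\}\ge-\alpha_{\ell k}V .
\end{equation*}
Integrating and using $\psi_{\ell k}(\bx(0))\ge0$ yields:
\begin{equation*}
\psi_{\ell k}(\bx(t))\ge-\alpha_{\ell k}\int_0^te^{-\alpha_{\ell k}(t-\tau)}V(\tau)\,\mathrm d\tau .
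\end{equation*}
Hence $V(t)\le(\max_{\ell,k}\alpha_{\ell k})\int_0^tV(\tau)\,\mathrm d\tau$, and Gr\"onwall's inequality gives $V\equiv0$. The solution thus stays in $\mc S\subset\mc C$, where $\bu^*\in\mc U$ by \eqref{eq:rows}.
\end{proof}

The next result gives the closed form and relates the construction to Theorem~\ref{thm:box}.

\begin{theorem}\label{thm:closed}
Under the conditions of Lemma~\ref{lem:compat}, if $\bG=\bT\T\bT$, then:
\begin{equation}\label{eq:closed}
\bu^*=\kb+\bT^{-1}\sat\big(\bT(\kd-\kb);-\brho^-,\brho^+\big).
\end{equation}
Moreover, in the setting of Theorem~\ref{thm:box}, for any ECBF gains and any $\bG$, the parameters can be chosen so that $\mc S$ is the safe set of that theorem and $\bu^*$ equals its controller on $\mc S$.
\end{theorem}
\begin{proof}
If $\bG=\bT\T\bT$, then $\bQ=\bI$ and $\bv^*$ is the Euclidean projection of $\bv_{\rm d}$ onto the box. This is \eqref{eq:closed}.

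For the second claim, take $\bT=\bB$. Let the $\lambda_{ij}$ be the gains used in \eqref{eq:ecbf} for the $i$th pair, and keep the final CBF gain of that pair. The list $(\lambda_{i1},\dots,\lambda_{i,r_i-1})$ is terminating for $y_i-\underline y_i$ and $\overline y_i-y_i$. Since $\xi_{ik}=L_{\vf}^ky_i$ for $k<r_i$, the barriers \eqref{eq:psi} are those of \eqref{eq:ecbf}, so the safe sets agree.

All barriers but the last in each list have $\bs_\nu\equiv\mathbf0$. For the last barriers of the $i$th pair, the only nonzero component of $\bs_\nu$ is $s_{\nu i}=\pm1/\prod_j\lambda_{ij}$. Choose $\eta\le\min_i1/\prod_j\lambda_{ij}$. On $\mc S$, \eqref{eq:rho} then reduces to $\rho_i^\pm=c_\nu/|s_{\nu i}|$ for the single $\nu\in\mc I_i^\pm$. The constraints of \eqref{eq:qp} are thus exactly the $2m$ ECBF constraints.
\end{proof}

\section{Conservatism Analysis}\label{sec:size}
Compatibility is only useful if $\mc S$ is large. We first note that no admissible rest state is lost, even on the boundary of the constraints.

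\begin{lemma}\label{lem:rest}
Let Assumption~\ref{as:inv} hold. If a smooth solution from $\bx_0$ has constant output and $\bY(0)\in\mc P$, then $\bx_0\in\mc S$ for all braking gains and terminating lists.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:brake}(b), $\hat\by(\cdot\,;\bx_0)$ is that constant. Hence $H_\ell$ is constant and $\psi_{\ell k}(\bx_0)=p_\ell(\bY(0))\ge0$.
\end{proof}

\subsection{Comparison with the Backup Set}
Define the braking margin:
\begin{equation}
\gamma(\bx)\coloneqq\min_\ell\,\inf_{t\ge0}H_\ell(t;\bx).
\end{equation}
The set $\{\gamma\ge0\}$ is the infinite-horizon backup set of $\kb$, and its definition involves infinitely many inequalities. For commensurate gains, let $\mc S_N$ be the set \eqref{eq:S} obtained by using the list \eqref{eq:list} for every $\ell$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:inv} and~\ref{as:poly} hold, with commensurate braking gains.

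(a) There is a continuous function $\Gamma\ge0$ on $\mc D$ such that, for all $N\ge\max\{1,d\Delta\}$:
\begin{equation}\label{eq:sandwich}
\{\gamma\ge\Gamma/N\}\subset\mc S_N\subset\mc S_{N+1}\subset\{\gamma\ge0\}.
\end{equation}

(b) Suppose that $\mc U=\R^m$, or that $\mc U$ is given by bounds $\underline u_i\le u_i\le\overline u_i$ and $\bT=\bI$, $\eta\le1$. Let $\mc K\subset\{\gamma>0\}$ be compact and let $R>0$. Then there are $N$ and gains \eqref{eq:alpha} such that $\mc K\subset\mc S_N$, and $\bu^*(\bx)=\kd(\bx)$ whenever $\bx\in\mc K$, $\kd(\bx)\in\mc U$, and $\|\kd(\bx)\|\le R$.
\end{theorem}
\begin{proof}
(a) Put $\sigma=e^{-\lambda t}$. As in Lemma~\ref{lem:term}:
\begin{equation*}
H_\ell(t;\bx)=\Pi_\ell(\sigma;\bx)\coloneqq\sum_{j=0}^{d\Delta}\pi_{\ell j}(\bx)\sigma^j,
\end{equation*}
with smooth coefficients $\pi_{\ell j}$. In particular, $\gamma=\min_\ell\min_{\sigma\in[0,1]}\Pi_\ell$ is continuous. Since $\partial_t\sigma^j=-j\lambda\sigma^j$, the operator in \eqref{eq:psi} multiplies $\sigma^j$ by:
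\begin{equation*}
\theta_{kj}\coloneqq\prod_{l=0}^{k-1}\Big(1-\frac{j}{N-l}\Big)=\binom{N-k}{j}\Big/\binom{N}{j}.
\end{equation*}
Thus $\psi_{\ell k}=\sum_j\theta_{kj}\pi_{\ell j}$. From $\binom Nk\theta_{kj}=\binom{N-j}{k}$ and the binomial theorem we obtain:
\begin{equation}\label{eq:bern}
\Pi_\ell(\sigma;\bx)=\sum_{k=0}^N\psi_{\ell k}(\bx)\binom Nk\sigma^{N-k}(1-\sigma)^k .
\end{equation}
The barriers are therefore the Bernstein coefficients of $\Pi_\ell$, which gives $\mc S_N\subset\{\gamma\ge0\}$. Multiplying \eqref{eq:bern} by $\sigma+(1-\sigma)$ shows that the $k$th barrier for $N+1$ equals:
\begin{equation}\label{eq:elev}
\tfrac{k}{N+1}\psi_{\ell,k-1}+\big(1-\tfrac{k}{N+1}\big)\psi_{\ell k},
\end{equation}
where terms with zero weight are omitted. Hence $\mc S_N\subset\mc S_{N+1}$.

The number $\theta_{kj}$ is the probability that $j$ draws without replacement from $N$ objects avoid $k$ marked ones. With replacement, this probability is $(1-k/N)^j$. The two differ by at most the probability of a repeated draw, which is at most $\binom j2/N$. With $\Gamma\coloneqq\max_\ell\sum_j\binom j2|\pi_{\ell j}|$, it follows that:
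\begin{equation}\label{eq:err}
\psi_{\ell k}\ge\Pi_\ell(1-k/N;\cdot)-\Gamma/N\ge\gamma-\Gamma/N .
\end{equation}
This proves the first inclusion in \eqref{eq:sandwich}.

(b) By \eqref{eq:err} and compactness, there are $N$ and $\varepsilon>0$ such that all $\psi_{\ell k}\ge\varepsilon$ on $\mc K$. Take all $\alpha_{\ell k}=\alpha\ge N\lambda$. Then \eqref{eq:c} gives $c_\nu\ge\alpha\varepsilon$ on $\mc K$, while $\bs_\nu$ is bounded on $\mc K$ and independent of $\alpha$. For large $\alpha$, every barrier term in \eqref{eq:rho} therefore exceeds $\|\bT(\bu-\kb)\|$ for all $\bx\in\mc K$ and $\|\bu\|\le R$. The input terms, if present, equal $\overline u_i-k_{{\rm b},i}$ and $k_{{\rm b},i}-\underline u_i$, so they impose exactly $\bu\in\mc U$. Hence $\kd(\bx)$ is feasible for \eqref{eq:qp} and is its minimizer.
\end{proof}

Without input bounds, constraints on the output alone can be approached arbitrarily closely.

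\begin{corollary}\label{cor:free}
Let Assumptions~\ref{as:inv} and~\ref{as:poly} hold with $\mc U=\R^m$, and let each $p_\ell$ depend only on $\by$. For every compact $\mc K\subset\mc D$ on which all $p_\ell(\by(\bx))>0$, there are commensurate gains for which the conclusion of Theorem~\ref{thm:rate}(b) holds.
\end{corollary}
\begin{proof}
Take $\lambda_{ij}=jM_i$ with $M_i\in\mathbb N$. Rescaling time in \eqref{eq:yhat} gives:
\begin{equation*}
\hat y_i(t;\bx)=y_i(\bx)+\sum_{k=1}^{r_i-1}M_i^{-k}\xi_{ik}(\bx)E_{ik}(M_it),
\end{equation*}
where the $E_{ik}$ are the fundamental solutions for $M_i=1$, which are bounded on $[0,\infty)$. By \eqref{eq:xi}, the $\xi_{ik}$ in this sum depend only on $M_1,\dots,M_{i-1}$. Choosing $M_1,\dots,M_m$ large in this order makes $\hat\by(t;\bx)-\by(\bx)$ uniformly small for $t\ge0$ and $\bx\in\mc K$. Hence $\gamma>0$ on $\mc K$.
\end{proof}

\subsection{Recoverable States under Input Bounds}
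With bounded inputs, the braking gains cannot be increased at will, and a state may be recoverable only by a maneuver other than braking. We therefore compare against all maneuvers that end at rest.

\begin{definition}
A state is \emph{strictly recoverable} if some smooth solution from it exists on $[0,\infty)$, has an eventually constant output, and satisfies $p_\ell(\bY(t))>0$ for all $\ell$ and $t\ge0$. The set of these states is denoted by $\mc R$.
\end{definition}

Fix $\lambda>0$ and an integer $q>r$. Give the filter auxiliary states $\bw=(w_{ik})_{r_i\le k<q}$ with dynamics $\dot\bw=\bm\omega$, where $\bm\omega$ is an unconstrained virtual input. Replace each $\chi_i$ by:
\begin{equation}\label{eq:chiq}
\chi^{q}(z)\coloneqq\prod_{j=0}^{q-1}(z+j\lambda).
\end{equation}
Define $\xi_{ik}(\bx,\bw)$ by \eqref{eq:xi} for $k<r_i$, by $\xi_{ik}=w_{ik}$ for $r_i\le k<q$, and by the recurrence for $k\ge q$. The braking controller consists of \eqref{eq:kb} and $\omega_{ik}=\xi_{i,k+1}$.

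Lemma~\ref{lem:brake} remains true. In part (a), the equations $\dot w_{ik}=\xi_{i,k+1}$ extend the identity $y_i^{(k)}=\xi_{ik}$ from $k\le r_i$ to $k\le q$, and the recurrence does the rest. Part (b) holds when $\bw_0$ has entries $\tilde y_i^{(k)}(0)$, since these supply the missing initial conditions.

The subsequent proofs of compatibility, regularity, and safety never use that the numbers of inputs and outputs agree. Hence Lemmas~\ref{lem:term}--\ref{lem:lip}, Theorem~\ref{thm:safety}, formula \eqref{eq:closed}, and Theorem~\ref{thm:rate} hold with state $(\bx,\bw)$, input $(\bu,\bm\omega)$, $\bT=\bI$, and $\Delta=q-1$. The nominal value of $\bm\omega$ may be any locally Lipschitz function, such as its braking value. The plant input $\bu$ is still chosen directly by the filter and is not passed through integrators. For $N\ge d(q-1)$, denote the resulting safe set by $\mc S_{q,N}$.

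\begin{theorem}\label{thm:max}
Let Assumptions~\ref{as:inv} and~\ref{as:poly} hold. For every $\lambda>0$ and compact $\mc K\subset\mc R$, there are $q$ and $N$ such that each $\bx_0\in\mc K$ admits $\bw_0$ with $(\bx_0,\bw_0)$ in the interior of $\mc S_{q,N}$. From this initial condition, the closed-form filter \eqref{eq:closed} ensures $\bx(t)\in\mc C$ and $\bu(t)\in\mc U$ on the maximal interval of existence, for any locally Lipschitz nominal controller.
\end{theorem}
\begin{proof}
Let $\mc O_{q,N}$ be the set of $\bx\in\mc D$ for which some $\bw$ makes all barriers strictly positive. It is open, being the projection of an open set.

We first show that these sets cover $\mc R$. Let $\bx_0\in\mc R$, let $\by(t)$ be the output of a recovering solution, and put $\bz(\sigma)\coloneqq\by(-\lambda^{-1}\ln\sigma)$. This function is constant near $\sigma=0$, so it extends smoothly to $[0,1]$. The set $\{\bY(t):t\ge0\}$ is compact, so $p_\ell(\bY(t))\ge2\varepsilon$ for some $\varepsilon>0$ and all $\ell,t$.

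By the Weierstrass theorem, $\bz^{(\kappa)}$ is a uniform limit of polynomials that agree with it at $\sigma=1$. Integrating $\kappa$ times from $\sigma=1$ gives polynomials $\tilde\bz$ that converge to $\bz$ in $C^\kappa[0,1]$ and share its derivatives of orders $0,\dots,\kappa$ at $\sigma=1$. Put $\tilde\by(t)\coloneqq\tilde\bz(e^{-\lambda t})$. Since $\partial_t=-\lambda\sigma\partial_\sigma$, we have $\tilde\bY(0)=\bY(0)$, and $\tilde\bY\to\bY$ uniformly on $[0,\infty)$. We may thus fix $\tilde\bz$ with $p_\ell(\tilde\bY(t))\ge\varepsilon$ for all $\ell,t$.

Choose $q>\max\{r,\deg\tilde\bz\}$, so that $\chi^q(\partial_t)\tilde\by=\mathbf0$, and let $\bw_0$ have entries $\tilde y_i^{(k)}(0)$. Lemma~\ref{lem:brake}(b) gives $\hat\by(\cdot\,;\bx_0,\bw_0)=\tilde\by$, and hence $\gamma(\bx_0,\bw_0)\ge\varepsilon$. By \eqref{eq:err}, $\bx_0\in\mc O_{q,N}$ for large $N$.

Next, $\mc O_{q,N}\subset\mc O_{q',N'}$ whenever $q'\ge q$ and $N'\ge\max\{N,d(q'-1)\}$. Indeed, given $(\bx,\bw)$, set $w'_{ik}\coloneqq\xi_{ik}(\bx,\bw)$ for $r_i\le k<q'$. Because $\chi^q$ divides $\chi^{q'}$, induction on $i$ shows that $(\bx,\bw')$ generates the same sequences $(\xi_{ik})_k$ as $(\bx,\bw)$. The polynomials $\Pi_\ell$ are then the same, and \eqref{eq:elev} preserves positivity of their Bernstein coefficients.

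By compactness, one set $\mc O_{q,N}$ contains $\mc K$. The last assertion follows from Theorem~\ref{thm:safety}.
\end{proof}

In the other direction, suppose $\mc S_{q,N}$ is compact. Applying Theorem~\ref{thm:safety} with the braking controller as the nominal one shows that each point of $\mc S_{q,N}$ has a solution with $\bY(t)\in\mc P$ for all $t\ge0$ and a convergent output. The gap between this property and strict recoverability lies only in the strictness of the inequalities and in reaching rest in finite time.

The auxiliary states cannot be removed, for the familiar topological reason that a continuous feedback cannot choose a side on which to pass an obstacle.

\begin{proposition}\label{prop:memory}
Consider $\ddot\by=\bu$ in the plane, with $\mc U=[-1,1]^2$, $\mc C=\{\|\by\|\ge1\}$, and polynomials $\|\by\|^2-1$ and $1\pm\ddot y_i$. The compact set:
\begin{equation*}
\mc K=\{\by=(-40,a),\ \dot\by=(10,0):\ |a|\le20\}
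\end{equation*}
lies in $\mc R$. However, no locally Lipschitz static feedback achieves $\bx(t)\in\mc C$ and $\bu(t)\in\mc U$ on $[0,6]$ from every point of $\mc K$.
\end{proposition}
\begin{proof}
For $a\ge0$, apply $\bu=(0,\frac12)$ on $[0,3]$. Then $y_1\le-10$ on this interval and $y_2(3)\ge\frac94$. Afterwards, bring both velocities smoothly to zero with $|u_i|<1$ and $\dot y_2\ge0$. The case $a\le0$ is symmetric, so $\mc K\subset\mc R$.

Suppose such a feedback exists. Along each solution, $\dot y_1\ge4$ on $[0,6]$ and $y_1(6)\ge2$. Hence $y_1$ vanishes at a unique time $\tau(a)<6$, and both $\tau(a)$ and $y_2(\tau(a))$ are continuous in $a$. Since $|y_2(\tau(a))-a|\le18$, the function $y_2(\tau(a))$ changes sign on $[-20,20]$. Some solution therefore reaches $\by=\mathbf0$, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Double Integrator in a Disc}
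Let $\ddot\by=\bu\in\R^2$ and $p=1-\|\by\|^2$. At $\by=\mathbf0$, the ECBF constraint is independent of $\bu$ and reads $\alpha\mu_1\ge2\|\dot\by\|^2$. Every state with $\by=\mathbf 0$ belongs to the ECBF safe set, so this constraint is infeasible somewhere on that set for every choice of gains. In our construction, $\kb=-\lambda\dot\by$ and the list $(2\lambda,\lambda)$ is terminating. In terms of the stopping point $\bz=\by+\dot\by/\lambda$, the barriers are:
\begin{equation*}
\psi_0=1-\|\by\|^2,\quad \psi_1=1-\by\T\bz,\quad \psi_2=1-\|\bz\|^2 .
\end{equation*}
The first two are those of an ECBF. Adding the conserved quantity $\psi_2$ gives a safe set on which the constraints are compatible.

\subsection{Planar Drone}\label{sec:drone}
Let $y_1$ be the height and $y_2$ the horizontal position of the drone studied in \cite{Cohen25}:
\begin{equation*}
\ddot y_1=F\cos\theta-g,\qquad \ddot y_2=-F\sin\theta,\qquad \ddot\theta=M,
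\end{equation*}
on $\mc D=\{|\theta|<\pi/2\}$. The moment $M$ does not appear in $\ddot\by$, so the position has no vector relative degree. For this reason, \cite{Cohen25} constrains both coordinates through a reduced-order model, and safety depends on the quality of attitude tracking. We treat the full model.

We require that $\by$ lie in a bounded set defined by polynomial inequalities, such as a room with any number of elliptical obstacles, and that:
\begin{equation*}
|\theta|\le\overline\theta,\qquad \underline F\le F\le\overline F,\qquad |M|\le\overline M,
\end{equation*}
where $0<\overline\theta<\pi/2$, $0<\underline F\le g\le\overline F$, and $\overline M>0$. Define the complex number $Z\coloneqq g+\ddot y_1-\mathrm i\,\ddot y_2=Fe^{\mathrm i\theta}$. Where $Z\ne0$, we have $M=\operatorname{Im}\partial_t(\dot Z/Z)$. With $\kappa=4$, let $\mc P$ be defined by the position constraints together with:
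\begin{equation}\label{eq:drone}
\begin{gathered}
|\ddot y_2|\le(g+\ddot y_1)\tan\overline\theta,\qquad \underline F^2\le|Z|^2\le\overline F^2,\\
\big|\operatorname{Im}\big((Z\ddot Z-\dot Z^2)\bar Z^2\big)\big|\le\overline M|Z|^4 .
\end{gathered}
\end{equation}
These are six polynomial inequalities of degree at most four. They imply $g+\ddot y_1\ge\underline F\cos\overline\theta>0$, and hence $F=|Z|$ and $\theta=\arg Z$ on $\mc D$. It follows that Assumption~\ref{as:poly} holds and that $\mc P$ is exact.

Differentiating $\ddot y_2=-(g+\ddot y_1)\tan\theta$ twice gives \eqref{eq:tri} with $(r_1,r_2)=(2,4)$ and:
\begin{equation*}
\bB(\bx,\bY)=\operatorname{diag}\big(\cos\theta,\ -(g+\ddot y_1)\sec^2\theta\big).
\end{equation*}
This matrix is invertible on $\mc D\times\mc P$, so Assumption~\ref{as:inv} holds. For $\lambda_{ij}=j\lambda$, the functions \eqref{eq:xi} are $y_1,\dot y_1,y_2,\dot y_2$ and:
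\begin{equation*}
\begin{aligned}
\xi_{22}&=-(g-\lambda\dot y_1)\tan\theta,\\
\xi_{23}&=-\lambda^2\dot y_1\tan\theta-(g-\lambda\dot y_1)\dot\theta\sec^2\theta .
\end{aligned}
\end{equation*}
With the lists \eqref{eq:list}, a constraint of degree $d$ can be encoded by $3d+1$ barriers, which is seven for each ellipse.

The set $\mc S$ is compact. Indeed, the six functions above map $\mc D\cap\{\lambda\dot y_1<g\}$ diffeomorphically onto the half-space $\{\lambda\xi_{11}<g\}$ of $\R^6$. The barrier inequalities define a closed subset of $\R^6$ inside this half-space. That subset is bounded, because $\hat\by$ is a polynomial of degree at most three in $\sigma$ that stays in the bounded position set for $\sigma\in[0,1]$ by \eqref{eq:bern}.

Consequently, for every $\lambda>0$, the static filter \eqref{eq:closed} enforces the position, tilt, thrust, and moment constraints for all $t\ge0$ from every state in $\mc S$. By Lemma~\ref{lem:rest}, $\mc S$ contains the hover state at every admissible position.

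\section{Conclusions}\label{sec:conclusions}
For systems with a triangularly invertible output, we constructed compatible CBF constraints and a locally Lipschitz, closed-form safety filter for state constraints and polyhedral input bounds described by polynomials in the output and its derivatives. With auxiliary states, the safe set can cover any compact set of strictly recoverable states.

Several limitations remain. The box in \eqref{eq:qp} is in general smaller than the feasible set of \eqref{eq:rows}, so near the boundary of $\mc S$ the filter may stop where the full QP would slide, and we make no claim about tracking. Theorem~\ref{thm:max} gives no a priori bound on $q$. It also requires solving one finite system of inequalities for $\bw_0$ at initialization, which is a linear program for linear systems with affine constraints but may be nonconvex otherwise. Finally, Assumption~\ref{as:poly} can fail for bounded inputs when the required input depends on unconstrained internal dynamics. Extending the results to that case is a natural next step.

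\end{document}
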